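# A Sharp Threshold for the Reconstruction of Complex Gaussian Fields with Noise, Uncertain Sensor Locations and Anchor Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional complex Gaussian field with a flat spectrum of $n$ harmonics. It is sampled in Gaussian noise by $n/\beta$ randomly deployed sensors, whose positions have Gaussian errors of $L$ Nyquist intervals, and by $\kappa n$ randomly deployed anchors with known positions, where $0\le\kappa<1$. We let the signal-to-noise ratio (SNR) and $L$ grow, with $L^2=\mathrm{SNR}^{\theta+o(1)}$ and $\theta>0$. The normalized mean square error (MSE) of the best linear filter then tends to $1-\kappa$, the value given by the anchors alone. We prove that optimal reconstruction has a sharp threshold at $\theta^\star=1-2\beta(1-\kappa)$. For $\theta>\theta^\star$, the minimum MSE also tends to $1-\kappa$. For $\theta<\theta^\star$ and any $\kappa>0$, it tends to zero, and almost all sensors can be located. We also find the leading term of the mutual information between field and data, with or without anchors. The results are information-theoretic, and no efficient algorithm is claimed.

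## I. Introduction

A sensor network that monitors a physical field delivers to its sink a list of readings, together with whatever is known about where they were taken. Accurate positioning is costly and nodes drift, so often only a few nodes, called anchors, are located precisely.

Nordio, Chiasserini and Viterbo [1] analyzed linear reconstruction of a bandlimited field under measurement noise and position errors. Linear filters fail once the position error spans many wavelengths, however small the noise. This raises two questions:

> *(i) Is the failure inherent in the data, or can an accurate reading make up for a poorly known position?*
>
> *(ii) If it can, what is the exact rate of exchange among measurement noise, position error and number of sensors?*

We answer both for a one-dimensional complex Gaussian field with flat spectrum, at high SNR. We use the sensor model of [1] and add $\kappa$ anchors per harmonic, where $\kappa\in(0,1)$ may be arbitrarily small. Let $\beta$ be the number of harmonics per sensor. Let the position error be $L$ Nyquist intervals, with $L^2\approx\mathrm{SNR}^\theta$ and $\theta>0$. The critical value is

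$$\theta^\star=1-2\beta(1-\kappa).\tag{1}$$

Below it, the MSE of the optimal estimator vanishes. Above it, the sensors do not lower the limiting MSE at all.

A heuristic count explains (1). At noise amplitude $\sigma$, a complex reading holds about $2\log(1/\sigma)$ nats. Locating its sensor to precision $\sigma$ uses $(1+\theta)\log(1/\sigma)$ of them. The remainder must supply the $2(1-\kappa)\log(1/\sigma)$ nats per harmonic that the anchors leave missing. The count does not show that this information suffices, nor that any shortfall destroys even a coarse estimate. These are the two main facts we prove.

Section II describes the model and Section III reviews related work. Section IV states the main theorem and the tools. Sections V and VI treat the two sides of the threshold, and Sections VII and VIII summarize. The lemmas are proved in the appendices.

## II. Assumptions and System Model

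Let $n=2M+1$. We measure length in Nyquist intervals, so the unit interval of [1] becomes the circle $\mathbb T=\mathbb R/n\mathbb Z$. The field is

$$s(t)=\frac1{\sqrt n}\sum_{\nu=-M}^{M}a_\nu e^{2\pi\mathrm i\nu t/n},\qquad a_\nu\sim\mathcal{CN}(0,1)\ \text{i.i.d.}$$

We write $V\subset L^2(\mathbb T)$ for the span of these harmonics. There are two kinds of nodes.

- **Sensors.** There are $r$ of them, with uniform nominal positions $\hat x_q$. The actual position is $x_q=\hat x_q+\delta_q$ modulo $n$, where $\delta_q\sim\mathcal N(0,n^2\sigma_\delta^2)$. The sink receives $\hat x_q$ and $p_q=s(x_q)+\sigma w_q$. We allow $\sigma_\delta=\infty$, meaning that $\delta_q$ is uniform.
- **Anchors.** There are $r_0$ of them, with uniform positions $y_i$. The sink receives $y_i$ and $u_i=s(y_i)+\sigma w_i'$.

The noises $w_q,w_i'$ are $\mathcal{CN}(0,1)$. All the variables $a_\nu,\hat x_q,\delta_q,y_i,w_q,w_i'$ are independent. In particular, $x_q$ is uniform and independent of $\delta_q$. We denote the data at the sink by $\mathcal Y$. For $r_0=0$ this is Model B of [1], with Gaussian field and noise.

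Put

$$\mathrm{SNR}_m=\sigma^{-2},\qquad\Lambda=\log(1/\sigma),\qquad L=n\min\{\sigma_\delta,1\}.$$

We consider any sequence of systems such that

$$\sigma\to0,\qquad\frac nr\to\beta\in(0,\infty),\qquad\frac{r_0}n\to\kappa\in[0,1),\qquad\frac{\log L}{\Lambda}\to\theta\in(0,\infty).\tag{2}$$

Since $n\ge L$, we have $n\to\infty$. No other relation between $n$ and $\sigma$ is required.

## III. Our Contribution with Respect to Previous Work

The analysis in [1] is confined to linear filters. Weller and Goyal [2] approximate the Bayes estimator under jitter by Gibbs sampling, and show by simulation that it can outperform them. We determine the limiting error of the Bayes estimator analytically, for jitter much larger than a wavelength.

Sampling at unknown locations is studied in [3] on a discrete grid and in [4] for ordered samples. Kumar [5] shows that samples at unknown uniform locations do not determine a field, and gives a consistent estimator for fixed bandwidth when their order is known. Here the order is unknown, the readings are noisy, and the number of samples per harmonic stays bounded.

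In unlabeled sensing and shuffled regression [6], [7], the measurement vectors are known and only their order is lost. Lufkin, Wu and Xu [8] find sharp SNR thresholds for recovering the order, for Gaussian designs of sublinear dimension. All-or-nothing transitions are known for shuffled regression in low dimension [9], sparse regression [10] and geometric matching [11]. Matching a fixed number of Gaussian views is treated in [12]. In our problem the measurement vectors are themselves unknown, and the hidden groups of neighboring readings have growing size and a non-Gaussian law. To our knowledge, neither side of (1) was known.

We borrow several ideas. Counting information in units of $\log(1/\sigma)$ is the viewpoint of information dimension [13]. The partition in Section V-A adapts the density-restoring partition of Göös, Pitassi and Watson [14]. Appendix C reveals a hidden assignment in random order, as in Radhakrishnan's proof of Brégman's theorem [15]. We also use the classical bound on the Mahler measure of an integer polynomial, and Kolmogorov's argument for functions with positive real part.

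## IV. Preliminaries

### A. Reconstruction techniques

A *linear filter* is linear in the readings, with coefficients that may depend on $\hat{\mathbf x}$ and $\mathbf y$. The *optimal estimator* is $\mathbb E[s\mid\mathcal Y]$. A *posterior sample* $(\tilde s,\tilde{\mathbf x})$ is an independent draw from the law of $(s,\mathbf x)$ given $\mathcal Y$. Thus $(\tilde s,\tilde{\mathbf x},\mathcal Y)$ and $(s,\mathbf x,\mathcal Y)$ have the same law.

### B. Performance metrics and main theorem

The MSE of an estimate $\hat s$ is $n^{-1}\mathbb E\|s-\hat s\|^2$. Its minimum is denoted by MMSE, and its minimum over linear filters by LMMSE.

**Theorem 1.** *In the model of Section II, the following hold along every sequence satisfying (2).*

*(a) The mutual information satisfies*

$$\frac{I(s;\mathcal Y)}{n\log\mathrm{SNR}_m}\to\min\Big\{1,\ \kappa+\frac{(1-\theta)_+}{2\beta}\Big\}.$$

*(b) If $\theta>\theta^\star$, then $\mathrm{MMSE}\to1-\kappa$.*

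*(c) If $\theta<\theta^\star$ and $\kappa>0$, then $\mathrm{MMSE}\to0$. Moreover, for every $\eta>0$ and an independent uniform point $t\in\mathbb T$,*

$$\mathbb P\big(|\tilde s(t)-s(t)|>\sigma^{1-\eta}\big)\to0,\qquad\mathbb P\big(|\tilde x_1-x_1|>\sigma^{1-\eta}\big)\to0.$$

*(d) In all cases, $\mathrm{LMMSE}\to1-\kappa$.*

Part (c) cannot hold in this generality without anchors. If $r_0=0$ and $\sigma_\delta=\infty$, translation invariance gives $\mathbb E[a_\nu\mid\mathcal Y]=0$ for all $\nu\ne0$.

### C. Some mathematical tools

Logarithms are natural and $[k]=\{1,\dots,k\}$. Asymptotic notation refers to the sequence (2). It is uniform over blocks, subsets, symbol values and conditioning variables.

*1) Two standard inequalities.* For laws $\mu,\mu'$ and an event $E$, data processing gives

$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\mu')+\log2}{\log(1/\mu'(E))}.\tag{3}$$

If $X$ takes values in the lattice $\Delta\mathbb Z[\mathrm i]$ and $Z$ is a complex random variable, the Gaussian maximum entropy bound gives

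$$H(X\mid Z)\le\log\big(1+\Delta^{-2}\,\mathbb E|X-Z|^2\big)+O(1).\tag{4}$$

*2) Blocks and regions.* Divide $\mathbb T$ into $R=\lceil n\Lambda/L\rceil$ equal *regions*. Divide each region into $m=\lceil n/(R\Lambda^3)\rceil$ equal *blocks*. There are $N=Rm$ blocks, each of length $b=n/N$. A region has length at most $L/\Lambda$, and

$$b\sim\Lambda^3,\qquad\log m=(\theta+o(1))\Lambda.$$

Let $d=\lfloor b(1-1/\Lambda)/2\rfloor$. For $\mathbf g\in\mathbb C^{2d+1}$, put $P_{\mathbf g}(t)=b^{-1/2}\sum_{|\nu|\le d}g_\nu e^{2\pi\mathrm i\nu t/b}$.

**Lemma IV.1.** *There is a $b$-periodic window $\chi$ with values in $[0,1]$ that equals 1 on an interval of length $b-O(b/\Lambda)$ in each block, called its core, and has the following property. The field can be coupled with independent variables $s_0\in V$ and $\mathbf g_1,\dots,\mathbf g_N\sim\mathcal{CN}(0,\mathbf I)$ so that, with $P=P_{\mathbf g_j}$ on block $j$ and $f=s_0+\chi P$,*

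$$\mathbb E\|s-f\|^2\le n\sigma^4,\qquad\mathbb E\|s-P\|^2=o(n),\qquad\mathbb E|s_0^{(i)}(t)|^2\le\pi^{2i}\quad(i\ge0).$$

*Proof:* See Appendix A.

We take this coupling independent of the positions, displacements and noises. Let $\mathbf g=(\mathbf g_j)_j$, and let $\bar{\mathbf g}$ be $\mathbf g$ with each entry rounded to $\Lambda^{-1}\mathbb Z[\mathrm i]$.

*3) The symbols of one block.* Let $\Sigma$ be the set of points of $(\sigma/\Lambda)\mathbb Z[\mathrm i]$ of modulus at most $3b$. Then $2\Lambda\le\log|\Sigma|\le2\Lambda+O(\log\Lambda)$. The *symbols* $X_q$ and $A_i$ are the points of $\Sigma$ nearest to $f(x_q)$ and $f(y_i)$. By Lemma IV.1 and the Gaussian tail of $s(t)$,

$$\mathbb E|X_q-s(x_q)|^2=o(\sigma^2),\qquad\mathbb E|A_i-s(y_i)|^2=o(\sigma^2).\tag{5}$$

Let $k_j$ and $l_j$ count the sensors and anchors in block $j$. Let $\Gamma$ consist of $s_0$, the anchor positions, the numbers $k_j$, and the region containing each $x_q$.

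Given $\Gamma$, the model can be generated as follows. Independently for each block, draw $\mathbf g_j$ and $k_j$ i.i.d. uniform points. Then, in each region, assign the points to the sensors by a uniformly random bijection. Write $\mathbf X_j\in\Sigma^{k_j}$ for the symbols of the points of block $j$, and $\mathbf A_j$ for those of its anchors. Put

$$k=\lceil r/N+b^{2/3}\rceil,\qquad\varrho=\min\{1,2\beta(1-\kappa)\}.$$

**Lemma IV.2.** *For each block there is an event $\mathcal E_j$, determined by $\Gamma$, $\mathbf g_j$ and the points of the block, with $\mathbb P(\mathcal E_j)\to1$. On this event $k_j\le k$, $l_j=\kappa b+o(b)$, $\|\mathbf g_j\|\le b$, and at most $b/\sqrt\Lambda$ nodes of the block lie outside its core. For all $S\subset[k_j]$ and all $u,v$,*

$$\mathbb P(\mathcal E_j,\ \mathbf A_j=u,\ \mathbf X_{j,S}=v\mid\Gamma)\le e^{-\Lambda[2l_j+(1+\varrho)|S|-o(b)]}.\tag{6}$$

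*For every fixed $K$ and all $|S|\le K$,*

$$\mathbb P(\mathcal E_j,\ S\text{ lies in the core},\ \mathbf X_{j,S}=v\mid\Gamma)\le e^{-2\Lambda|S|+o(\Lambda)}.\tag{7}$$

*Proof:* See Appendix B.

*4) Shuffling independent blocks.*

**Lemma IV.3.** *Let $(T_j,\mathbf U_j)$, $j\in[m]$, be independent pairs, with $T_j$ discrete and $\mathbf U_j\in\Sigma^k$. Fix $0<\theta_1<\theta$ and put $\zeta=e^{-(2-\theta_1)\Lambda}$. Suppose that, for all $C\subset[k]$ and all $v$,*

$$\mathbb P(\mathbf U_{j,C}=v\mid T_j)\le\zeta^{|C|},\tag{8}$$

*and that, for every fixed $K$ and all $|C|\le K$,*

$$\mathbb P(\mathbf U_{j,C}=v)\le e^{-2\Lambda|C|+o(\Lambda)}.\tag{9}$$

*Let $\mathbf W$ list the $mk$ symbols in uniformly random order. Then*

$$I(\mathbf T;\mathbf W)=o(mk),\qquad H(\mathbf W\mid\mathbf T)\ge(2-o(1))mk\Lambda.$$

*Proof:* See Appendix C.

*5) Small values of bandlimited functions.*

**Lemma IV.4.** *For all $\ell\ge1$ and $\varepsilon>0$ there is a constant $K$ with the following property. Let $\varphi\in V$, and divide $\mathbb T$ into equal cells with length in $[\ell,2\ell]$. Then all but a fraction $\varepsilon$ of the cells $Q$ satisfy*

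$$\big|\{t\in Q:|\varphi(t)|<\lambda\sup\nolimits_Q|\varphi|\}\big|\le K\lambda^{1/K}\qquad\text{for all }0<\lambda<1.\tag{10}$$

*Proof:* See Appendix D.

## V. Analysis of the Case $\theta>\theta^\star$

### A. Disclosing a few sensors

A few groups of readings may be dependent enough to be recognized as neighbors. We disclose them, and show that the other readings are almost independent of a coarse description of the field.

**Proposition V.1.** *If $\theta>\theta^\star$, there is a random set $S\subset[r]$, constructed without using the displacements or noises, such that $\mathbb E|S|=o(n)$ and*

$$I(\bar{\mathbf g},\mathbf A,\mathbf X_S;\ \mathbf X_{S^c}\mid\Gamma,S)=o(n).\tag{11}$$

*Moreover,*

$$H(\mathbf A,\mathbf X\mid\Gamma)\ge2(r+r_0)\Lambda-o(n\Lambda).\tag{12}$$

*Proof:* Since $1-\varrho=(\theta^\star)_+$, we can fix $\theta_1$ with $1-\varrho<\theta_1<\min\{\theta,1\}$. Let $\zeta$ be as in Lemma IV.3. In the first two steps we condition on $\Gamma$ and work in block $j$.

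*Step 1: a partition.* Let $T_j^0$ record $\bar{\mathbf g}_j$, $\mathbf A_j$, and the indices and symbols of the points outside the core. On $\mathcal E_j$ it takes at most $Z=e^{2l_j\Lambda+o(b\Lambda)}$ values.

For each such value $t$, start with $E=\mathcal E_j\cap\{T_j^0=t\}$. While $\mathbb P(E)\ge1/(\Lambda Z)$, do the following. Choose an inclusion-maximal $S_j\subset[k_j]$ for which some $v$ satisfies

$$\mathbb P(\mathbf X_{j,S_j}=v\mid E)\ge\zeta^{|S_j|}.$$

The empty set qualifies, so a choice exists. Call $E\cap\{\mathbf X_{j,S_j}=v\}$ a *piece*, and remove it from $E$. The procedure ends, because each step removes a value of $\mathbf X_j$.

By maximality, on every piece

$$\mathbb P(\mathbf X_{j,C}=v'\mid\text{piece})\le\zeta^{|C|}\qquad\text{for }C\subset[k_j]\setminus S_j.\tag{13}$$

In particular $S_j$ contains every point outside the core, since those symbols are constant on the piece. A piece has probability at least $\zeta^{|S_j|}/(\Lambda Z)$. Comparison with (6) gives $(\varrho+\theta_1-1)|S_j|\le o(b)$, so $|S_j|=o(b)$.

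The outcomes in no piece have probability at most $\mathbb P(\mathcal E_j^c\mid\Gamma)+1/\Lambda$. On them put $S_j=[k_j]$. Let $T_j$ record $T_j^0$, the piece (or that there is none), $S_j$ and $\mathbf X_{j,S_j}$.

*Step 2: padding.* Define $\mathbf U_j\in\Sigma^k$ by keeping the entries of $\mathbf X_j$ indexed by $[k_j]\setminus S_j$. Fill all other coordinates with independent uniform *dummy* symbols. As $1/|\Sigma|\le e^{-2\Lambda}\le\zeta$, inequality (13) gives (8). Summing (7) over the possible sets of non-dummy coordinates gives (9).

*Step 3: shuffling.* Let $S$ be the set of sensors assigned to points in the sets $S_j$. Since $\mathbb Ek_j^2=O(b^2)$, Step 1 and Cauchy–Schwarz give $\mathbb E|S|=o(n)$.

Apply Lemma IV.3 in each region, and let $\mathbf W$ collect the shuffled lists. The regions are independent given $\Gamma$, and $Nk=r+o(n)$. Hence

$$I(\mathbf T;\mathbf W\mid\Gamma)=o(n),\qquad H(\mathbf W\mid\mathbf T,\Gamma)\ge2r\Lambda-o(n\Lambda).$$

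The expected number of dummies is $Nk-r+\mathbb E|S|=o(n)$. So the set of their places in $\mathbf W$ has entropy $o(n)$, and their values have entropy $o(n\Lambda)$. Both displayed bounds therefore hold also for the lists $\mathbf W^\circ$ obtained by deleting the dummies.

Jointly with $(\Gamma,\mathbf T)$, the lists $\mathbf W^\circ$ have the law of the symbols of $S^c$, listed region by region in order of sensor index. Given $(\Gamma,\mathbf T)$, the assignment of sensors to the disclosed points is independent of these lists. Together with $\mathbf T$, it determines $(S,\bar{\mathbf g},\mathbf A,\mathbf X_S)$. The chain rule now gives (11), and also

$$H(\mathbf X\mid\mathbf A,\Gamma)\ge H(\mathbf W^\circ\mid\mathbf T,\Gamma)\ge2r\Lambda-o(n\Lambda).$$

Finally, (6) with $S=\emptyset$ gives $H(\mathbf A_j\mid\Gamma)\ge2\kappa b\Lambda-o(b\Lambda)$. The $\mathbf A_j$ are independent given $\Gamma$, so (12) follows. ∎

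### B. Lower bound for the optimal estimator

We build surrogate data $\mathcal Y'$ using fresh randomness $\xi$:

- Keep $\mathbf y$, $\mathbf A$ and $\mathbf X_S$, and redraw $\mathbf X_{S^c}$ from its law given $(\Gamma,S)$.
- Add $\mathcal{CN}(0,\sigma^2)$ noise to every symbol to obtain the readings.
- Take as the nominal position of each sensor the center of its region, minus a fresh displacement.

Shifting the mean of a reading by $z$ costs relative entropy $|z|^2/\sigma^2$. Shifting the mean of a nominal position by at most $L/\Lambda$ costs at most $\Lambda^{-2}$. The chain rule, convexity of relative entropy, (5) and (11) therefore give

$$\mathrm{KL}\big(\mathrm{law}(S,\bar{\mathbf g},\mathcal Y)\,\big\|\,\mathrm{law}(S,\bar{\mathbf g},\mathcal Y')\big)=o(n).\tag{14}$$

Let $\hat{\mathbf g}$ be any estimator of $\mathbf g$. Fix a small $\eta>0$ and $\varepsilon<\eta/3$. By construction, $\hat{\mathbf g}(\mathcal Y')=F(\Gamma,S,\mathbf A,\mathbf X_S,\xi)$ for some function $F$.

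Fix a deterministic set $S'$ with $|S'|\le\varepsilon n$, and condition on $s_0$, all positions and $\xi$. Then $\mathbf g$ is still standard Gaussian, of dimension $n-o(n)$. The vector $F(\Gamma,S',\mathbf A,\mathbf X_{S'},\xi)$ depends on it only through at most $r_0+\varepsilon n$ complex linear forms. The component of $\mathbf g$ in their common kernel is independent of these forms. Hence the squared error stochastically dominates a sum of at least $(1-\kappa-\eta/2)n$ independent unit exponentials. It is below $(1-\kappa-\eta)n$ with probability at most $e^{-cn}$, where $c=c(\eta)>0$.

Choose $\varepsilon$ so small that there are at most $e^{cn/2}$ sets $S'$. Since $\|\mathbf g-\bar{\mathbf g}\|^2\le n/\Lambda^2$, the event

$$|S|\le\varepsilon n,\qquad\|\bar{\mathbf g}-\hat{\mathbf g}\|^2\le(1-\kappa-2\eta)n$$

has probability at most $e^{-cn/2}$ with the surrogate data. By (3) and (14), its probability with the true data tends to zero. As $\mathbb P(|S|\le\varepsilon n)\to1$ and $\eta$ is arbitrary,

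$$\mathbb E\|\mathbf g-\hat{\mathbf g}(\mathcal Y)\|^2\ge(1-\kappa-o(1))n.$$

The map $\mathbf g\mapsto P$ is an isometry and $\mathbb E\|s-P\|^2=o(n)$. Projecting an estimate of $s$ onto the range of this map, we obtain

$$\liminf\mathrm{MMSE}\ge1-\kappa.\tag{15}$$

### C. Mutual information

The upper bounds in this subsection hold for all $\theta$. Let $(x,p)$ and $(x',p')$ be the positions and readings of two conditionally independent sensors with the same nominal position $\hat x$. The field has covariance $\psi(t)=\sin(\pi t)/(n\sin(\pi t/n))$, and $1-\psi(t)\ge c\min\{t^2,1\}$ for $|t|\le n/2$. The density of $x-x'$ is $O(1/L)$. So the density of $p-p'$ at zero is

$$\mathbb E\,\frac1{2\pi(\sigma^2+1-\psi(x-x'))}=O\Big(1+\frac1{L\sigma}\Big).$$

By Jensen's inequality, minus the logarithm of this density is a lower bound for the differential entropy of $p$ given $(s,\hat x)$. As $p$ is $\mathcal{CN}(0,1+\sigma^2)$ given $\hat x$,

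$$I(s;\hat x,p)\le(1-\theta)_+\Lambda+o(\Lambda).\tag{16}$$

An anchor carries information $\log(1+\sigma^{-2})$. The nodes are independent given $s$, so their information is subadditive. Also, even with known positions the total is at most $n\log(1+(r+r_0)/(n\sigma^2))$. This proves the upper bound in (a).

For the lower bound, note that $I(\hat{\mathbf x};\mathbf A,\mathbf X\mid\Gamma)\le r\Lambda^{-2}$, by the shift estimate used for (14). Hence (12) gives

$$H(\mathbf A,\mathbf X\mid\hat{\mathbf x},\mathbf y)\ge2(r+r_0)\Lambda-o(n\Lambda).$$

By (4) and (5), $H(\mathbf A,\mathbf X\mid\mathcal Y)$ and $H(\mathbf A\mid s,\mathbf y)$ are $O(n\log\Lambda)$.

The displacement $\delta_q$, reduced to $[-n/2,n/2)$ and rounded to a multiple of $\sigma$, has entropy at most $\log(L/\sigma)+O(1)$. With $s$ and $\hat x_q$, it determines $X_q$ up to mean square error $O(\sigma^2)$. Using (4), and also the size of $\Sigma$, we get

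$$H(X_q\mid s,\hat x_q)\le\min\{1+\theta,2\}\Lambda+o(\Lambda).$$

Therefore

$$I(s;\mathcal Y)\ge I(s;\mathbf A,\mathbf X\mid\hat{\mathbf x},\mathbf y)-H(\mathbf A,\mathbf X\mid\mathcal Y)\ge\big(2r_0+r(1-\theta)_+\big)\Lambda-o(n\Lambda).\tag{17}$$

This proves (a) for $\theta>\theta^\star$.

### D. Linear filters

Let $\lambda_1,\dots,\lambda_{r_0}$ be the eigenvalues of the matrix $(\psi(y_i-y_{i'}))$. Their sum is $r_0$. By (16), (17) and subadditivity, the information carried by the anchors satisfies

$$\mathbb E\sum_i\log(1+\lambda_i/\sigma^2)\ge2r_0\Lambda-o(n\Lambda).$$

This statement involves only the anchors. It thus holds for every $\theta$, because we may discard sensors until $\theta>\theta^\star$.

Each term is at most $2\Lambda+\lambda_i$, and at most $\Lambda+1$ if $\lambda_i\le\sigma$. So on average only $o(n)$ eigenvalues are at most $\sigma$. The best linear filter that uses only the anchors then has MSE

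$$\frac1n\,\mathbb E\Big[n-r_0+\sum_i\frac{\sigma^2}{\lambda_i+\sigma^2}\Big]\to1-\kappa.$$

With (15), this proves (b). It also gives the upper bound in (d).

For the lower bound in (d), write $p_q=\mathbb E[p_q\mid s,\hat x_q]+e_q$. Given $(\hat{\mathbf x},\mathbf y)$, the $e_q$ are uncorrelated with one another, with the field and with the anchor noises. Their variance is $1+\sigma^2-v_n$, where

$$v_n=\frac1n\sum_{|\nu|\le M}e^{-4\pi^2\nu^2\sigma_\delta^2}=O(1/L).$$

The best linear filter therefore has error covariance $(\mathbf I+\mathbf R_0+\mathbf R_1)^{-1}$. Here $\mathbf R_0,\mathbf R_1$ are positive semidefinite, $\mathbf R_0$ has rank at most $r_0$, and $\mathrm{Tr}\,\mathbf R_1=rv_n/(1+\sigma^2-v_n)=o(n)$. The trace of the error covariance is at least $n-r_0-\mathrm{Tr}\,\mathbf R_1$, which proves (d).

## VI. Analysis of the Case $\theta\le\theta^\star$

### A. Mutual information

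Here $\theta<1$. Discard sensors until the limiting ratio of harmonics to sensors is a number $\beta'$ slightly larger than $(1-\theta)/(2(1-\kappa))$. Then (17) applies to the remaining data. Letting $\beta'$ decrease to this value gives

$$I(s;\mathcal Y)\ge2n\Lambda-o(n\Lambda).\tag{18}$$

This completes the proof of (a).

### B. Reconstruction of the field

Assume $\theta<\theta^\star$ and $\kappa>0$. Choose $\kappa'\in(0,\kappa)$ with $\theta<1-2\beta(1-\kappa')$. Set aside the first $r_1\sim(\kappa-\kappa')n$ anchors, and let $\mathcal Y^-$ be the remaining data. Inequality (18) holds for $\mathcal Y^-$.

Let $\langle s\rangle\in V$ be $s$ with its coefficients rounded to $\sigma\mathbb Z[\mathrm i]$. By (4), $H(\langle s\rangle)\le2n\Lambda+O(n)$. At a uniform point, $s-\langle s\rangle$ has mean square at most $\sigma^2$, so $I(s;\mathcal Y^-\mid\langle s\rangle)=O(n)$. Hence

$$H(\langle s\rangle\mid\mathcal Y^-)=H(\langle s\rangle)-I(s;\mathcal Y^-)+I(s;\mathcal Y^-\mid\langle s\rangle)=o(n\Lambda).$$

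Let $\tilde s$ be a posterior sample given *all* the data, and put $\varphi=s-\langle\tilde s\rangle$. Since $(\tilde s,\mathcal Y^-)$ has the law of $(s,\mathcal Y^-)$, we also have $H(\langle\tilde s\rangle\mid\mathcal Y^-)=o(n\Lambda)$. The points $y_1,\dots,y_{r_1}$ are i.i.d. and independent of $(s,\mathcal Y^-)$. By symmetry,

$$r_1I(y_1;\varphi)\le I(y_1,\dots,y_{r_1};\langle\tilde s\rangle\mid s,\mathcal Y^-)=o(n\Lambda).$$

Thus $I(y_1;\varphi)=o(\Lambda)$. On the other hand, both $s(y_1)$ and $\langle\tilde s\rangle(y_1)$ differ from $u_1$ by $O(\sigma)$ in root mean square. So

$$\mathbb P(|\varphi(y_1)|\le\Lambda\sigma)\to1.\tag{19}$$

Fix $\eta,\varepsilon>0$ and $\ell\ge1$, and take cells as in Lemma IV.4. Call a cell *large* if $\sup|\varphi|>\sigma^{1-\eta}$ on it. Call it *bad* if it is large and satisfies (10).

By (10), the set of points in bad cells where $|\varphi|\le\Lambda\sigma$ occupies at most a fraction $K(\Lambda\sigma^\eta)^{1/K}\le e^{-c\Lambda}$ of the circle. Apply (3) to the joint law of $(y_1,\varphi)$ and the product of its marginals. The probability that $y_1$ lies in this set tends to zero. By (19), so does the probability that $y_1$ lies in a bad cell.

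On average, therefore, only $o(n)$ bad cells contain one of $y_1,\dots,y_{r_1}$. Every other large cell either violates (10) or contains none of these points. Hence the expected fraction of large cells is at most

$$\varepsilon+e^{-(\kappa-\kappa')\ell}+o(1).\tag{20}$$

As $\varepsilon$ and $\ell$ are arbitrary, $\mathbb P(|\varphi(t)|>\sigma^{1-\eta})\to0$ for every $\eta>0$. Since $\mathbb E|\tilde s(t)-\langle\tilde s\rangle(t)|^2\le\sigma^2$, the same holds for $s-\tilde s$. The fourth moment of $s(t)-\tilde s(t)$ is bounded, so

$$\mathrm{MMSE}\le\mathbb E|s(t)-\tilde s(t)|^2\to0.$$

### C. Localization of the sensors

Take $\eta<(1-\theta)/2$. The points $\tilde x_q$ are i.i.d. uniform, so their number in a cell has second moment $O(\ell^2)$. By Cauchy–Schwarz, the expected fraction of them in large cells is at most a constant times the square root of (20). Hence $\mathbb P(|\varphi(\tilde x_1)|>\sigma^{1-\eta})\to0$.

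Both $s(x_1)$ and $\langle\tilde s\rangle(\tilde x_1)$ differ from $p_1$ by $O(\sigma)$ in root mean square. So, with probability tending to one,

$$|s(\tilde x_1)-s(x_1)|\le2\sigma^{1-\eta},\qquad|\tilde x_1-x_1|\le L\Lambda.$$

The supremum of $|s'|$ on a unit interval has a Gaussian tail. We may thus also assume that $|s'|\le\Lambda$ within distance $L\Lambda$ of $x_1$.

Suppose now that $|\tilde x_1-x_1|>2\sigma^{1-2\eta}$. Then some multiple $t$ of $\sigma^{1-\eta}$, with $\sigma^{1-2\eta}\le|t|\le\min\{L\Lambda,n/2\}$, satisfies $|s(x_1+t)-s(x_1)|\le2\Lambda\sigma^{1-\eta}$. For a given $t$ this has probability $O(\Lambda^2\sigma^{2-2\eta}/\min\{t^2,1\})$. The sum over $t$ is

$$O\big(\Lambda^2\sigma^\eta+\Lambda^3L\sigma^{1-\eta}\big)\to0.$$

Since $\eta$ is arbitrarily small, this proves (c) and completes the proof of Theorem 1. ∎

### D. Results

In the notation of [1], $\omega=\sigma_\delta r$ and $\mathrm{SNR}_x=\omega^{-2}$. For $\sigma_\delta\le1$ we have $L\sim\beta\omega$, so $\theta$ is the limit of $-\mathrm{SNR}_x[\mathrm{dB}]/\mathrm{SNR}_m[\mathrm{dB}]$. To leading order, the threshold is the line

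$$\big(1-2\beta(1-\kappa)\big)\,\mathrm{SNR}_m[\mathrm{dB}]+\mathrm{SNR}_x[\mathrm{dB}]=0.$$

Theorem 1 holds along every sequence (2). It therefore also covers the upper and lower limits as $M\to\infty$ at fixed SNRs, followed by the high-SNR limit.

A vanishing fraction of anchors is enough. If $0<\theta<1-2\beta$, apply (c) with $\kappa=1/2,1/3,\dots$ and use a diagonal argument. This gives a choice $r_0=o(n)$ for which $\mathrm{MMSE}\to0$. If $\theta>(1-2\beta)_+$, then (b) gives $\mathrm{MMSE}\to1$ for every choice $r_0=o(n)$.

> **Example 1.** *A network has five sensors per harmonic and one anchor per hundred sensors. What does position error cost?*
>
> Here $\beta=0.2$, $\kappa=0.05$ and $\theta^\star=0.62$. Asymptotically, each tenfold increase in position error requires $20/0.62\approx32$ dB of additional measurement SNR. Doubling the number of sensors lowers this to about 25 dB. The best linear filter has limiting MSE $0.95$ in both cases.

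> **Example 2.** *Take again $\beta=0.2$ and $\kappa=0.05$, but give the sensors no position information.*
>
> Now $L=n$. If $\mathrm{SNR}_m=n^\gamma$ with $\gamma>0$, then $\theta=2/\gamma$. The MMSE tends to 0 for $\gamma>2/0.62$ and to $0.95$ for $\gamma<2/0.62$.

## VII. Summary of Results

For the model of Section II, the limits along (2) are as follows.

| | $\theta<\theta^\star$ | $\theta>\theta^\star$ |
|---|---|---|
| LMMSE | $1-\kappa$ | $1-\kappa$ |
| MMSE | $0$, if $\kappa>0$ | $1-\kappa$ |
| $I(s;\mathcal Y)/(n\log\mathrm{SNR}_m)$ | $1$ | $\kappa+(1-\theta)_+/(2\beta)$ |

If $2\beta(1-\kappa)\ge1$, only the last column occurs.

## VIII. Conclusions

For a one-dimensional complex Gaussian field and any positive density of anchors, accurate readings can compensate for position errors of arbitrarily many wavelengths, provided that $2\beta(1-\kappa)<1$. Equation (1) gives the exact asymptotic price. Linear filters obtain none of this gain, and beyond the threshold no estimator improves on their limiting MSE.

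We have not determined the MMSE at $\theta=\theta^\star$. We have also not determined it for $\theta<\theta^\star$ when there are no anchors and $M\to\infty$ first, although the mutual information is settled in both cases. It remains open whether a polynomial-time algorithm can reach the threshold.

## Appendix A: Proof of Lemma IV.1

Let $w=\lceil5\Lambda\rceil$. Convolve the indicator of $[w\Lambda,b-w\Lambda]$ with $w$ copies of the uniform density on $[-\Lambda,\Lambda]$. The result $\chi_0$ is supported in $[0,b]$ and equals 1 on $[2w\Lambda,b-2w\Lambda]$. Its Fourier transform satisfies $|\hat\chi_0(\xi)|\le b(\Lambda|\xi|)^{-w}$. Let $\chi$ be its periodic extension.

The map $\Phi:\mathbf g\mapsto\chi P$ is a contraction into $L^2(\mathbb T)$. Let $\Pi$ be the orthogonal projection onto $V$. Take an independent circular Gaussian $s_0\in V$ with covariance $\Pi-\Pi\Phi\Phi^\dagger\Pi\ge0$. Then $s=s_0+\Pi\Phi\mathbf g$ has the required law. The covariance of $s_0$ is at most $\Pi$, which gives the bounds on its derivatives.

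Each column of $\Phi$ is a translate of $b^{-1/2}\chi_0$, modulated by a frequency of modulus at most $\pi-\pi/\Lambda$. The harmonics outside $V$ have frequencies of modulus greater than $\pi$, spaced by $2\pi/n$. So the energy of a column outside $V$ is at most

$$\frac{2b}n\sum_{i\ge0}\Big(\pi+\frac{2\pi\Lambda i}n\Big)^{-2w}=O(b\pi^{-2w})\le\sigma^4.$$

There are $N(2d+1)\le n$ columns, so $\mathbb E\|s-f\|^2\le n\sigma^4$.

The number of columns is also $n-o(n)$, and each has energy $1-O(1/\Lambda)$. Hence $\mathbb E\|s_0\|^2=o(n)$. Finally $\mathbb E\|(1-\chi)P\|^2=O(n/\Lambda)$, and so $\mathbb E\|s-P\|^2=o(n)$. ∎

## Appendix B: Proof of Lemma IV.2

Identify the block with $[0,b]$, and write $\mathbf g$ for $\mathbf g_j$ and $l$ for $l_j$. Number its points $x_1,\dots,x_{k_j}$ and its anchors $y_1,\dots,y_l$. Put $\phi=s_0+P_{\mathbf g}$, which equals $f$ on the core, and $\tau_q=\phi'(x_q)$.

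Let $k'=\min\{k_j,2(2d-l)\}$. For a set $J$ of $k'$ points, let $\mathbf G_J$ be the real matrix of the real-linear map

$$\mathbb C^{2d+1}\ni\mathbf h\ \mapsto\ \Big(\big(P_{\mathbf h}(y_i)\big)_{i\le l},\ \big(\mathrm{Im}[\tau_q^*P_{\mathbf h}(x_q)]\big)_{q\in J}\Big).$$

Put $\Theta_J=\det(\mathbf G_J\mathbf G_J^{\mathrm T})$. The event $\mathcal E_j$ requires three conditions.

1. The counts $k_j$ and $l$ are within $b^{2/3}$ of their means, and $|s_0|,|s_0'|,|s_0''|\le b$ on the block.
2. We have $\|\mathbf g\|\le b$ and $|\tau_q|\ge1/b$ for all $q$. The points $x_q$ are at mutual distance at least $b^{-2}$ modulo $b$. At most $b/\sqrt\Lambda$ nodes lie outside the core.
3. We have $\Theta_J\ge e^{-b\sqrt\Lambda}$ for all but a fraction $\Lambda^{-1/4}$ of the $k_j$ cyclic shifts $J$ of $[k']$ in $[k_j]$.

*a) The event is likely.* The counts have variance $O(b)$. By Lemma IV.1 and the Sobolev inequality, $\mathbb E\sup|s_0^{(i)}|^2=O(b)$ for $i\le2$. So condition 1 holds with probability tending to one. The same is true of condition 2, by Markov's inequality and union bounds, since each $\tau_q$ has a bounded density in $\mathbb C$.

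For condition 3, fix counts and $s_0$ satisfying condition 1. Then $k'/k_j\to\varrho$. Put $z(t)=e^{2\pi\mathrm it/b}$ and $\xi=\mathrm{Im}\,g_d$. Each $\tau_q$ is affine in $\xi$, with slope $-\mu z(x_q)^d$, where $\mu=2\pi db^{-3/2}$. So $\Theta_J$ is a polynomial in $\xi$ of degree at most $2k'$. Its coefficient of $\xi^{2k'}$ is $\mu^{2k'}\Theta^0$, where $\Theta^0$ is the same determinant with $\tau_q$ replaced by $z(x_q)^d$.

We claim that $\Theta^0$ is not identically zero as a function of the positions. Restrict to vectors with $h_d=0$, and take distinct $y_i$. The anchor evaluations are then onto $\mathbb C^l$, and their kernel has real dimension $2(2d-l)\ge k'$. The function $z^{-d}P_{\mathbf h}$ has only negative frequencies, so its imaginary part determines $\mathbf h$. Hence we can choose $k'$ points at which the evaluations of $\mathrm{Im}[z^{-d}P_{\mathbf h}]$ are independent on this kernel. For these points $\Theta^0>0$.

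Now $(4b)^{2l+k'}\Theta^0$ is a nonzero Laurent polynomial in the variables $z(x_q),z(y_i)$, with Gaussian integer coefficients. The mean of the log modulus of such a polynomial on the torus is nonnegative. Indeed, Jensen's formula in one variable bounds it below by the same mean for the leading coefficient, and we can iterate. Also, $\mathbb E\log|\xi-c|$ is bounded below uniformly in $c\in\mathbb C$. Factoring $\Theta_J$ in $\xi$ gives

$$\mathbb E\log\Theta_J\ge-O(b\log b).$$

Hadamard's inequality gives $\mathbb E\log^+\Theta_J=O(b\log b)$. By Markov's inequality, $\mathbb P(\Theta_J<e^{-b\sqrt\Lambda})=O(\Lambda^{-1/2}\log b)$. A second application of Markov's inequality shows that condition 3 holds with probability tending to one.

*b) Rank of the differential.* Fix $\Gamma$ and $S$. At the cost of a factor $2^k$ in (6), fix also which points lie in the core. Let $S'$ be the part of $S$ in the core.

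On the convex set $\Omega=\{\|\mathbf g\|\le b\}\times[0,b]^{k_j}$, let $F$ list the values of $\phi$ at the core anchors and at the points of $S'$. Its first and second derivatives are bounded by $b^{O(1)}$.

Take a point of $\mathcal E_j$. Averaging over the cyclic shifts, we find $J$ with

$$\Theta_J\ge e^{-b\sqrt\Lambda},\qquad|S\cap J|\ge\varrho|S|-o(b).$$

Since $\|\mathbf G_J\|\le b^{O(1)}$, only $O(b\Lambda^{-1/4})$ singular values of $\mathbf G_J$ are below $e^{-\Lambda^{3/4}}$. By interlacing, the same holds for any matrix formed from some of its rows.

The $q$th output of $dF$ is $P_{d\mathbf g}(x_q)+\tau_q\,dx_q$. Multiply it by $\tau_q^*$. For $q\in J$, the imaginary part is a row of $\mathbf G_J$. Take the real part as a new input coordinate in place of $dx_q$. These coordinate changes and their inverses have norm at most $b^{O(1)}$.

In the new coordinates, $dF$ is the direct sum of two matrices. One is the identity of size $|S'|$. The other contains the rows of $\mathbf G_J$ belonging to the core anchors and to $S'\cap J$. Thus $dF$ has at least $D$ singular values above $\lambda_0=e^{-2\Lambda^{3/4}}$, for an integer

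$$D\ge2l+(1+\varrho)|S|-o(b).$$

*c) Volume bound.* Cover the part of $\mathcal E_j$ under consideration by balls of radius $\lambda_0^2$ centered at its points. Since $\Omega$ has dimension $O(b)$, we need only $e^{O(b\Lambda^{3/4})}$ balls.

In one ball, let $E$ be the span of the top $D$ right singular vectors of $dF$ at the center. On the intersection of the ball with $\Omega$, the differential varies by at most $b^{O(1)}\lambda_0^2\le\lambda_0/2$. So, on each slice parallel to $E$, the map $F$ multiplies distances by at least $\lambda_0/2$.

On $\mathcal E_j$ we have $|f|\le2b$. Prescribing the symbols therefore confines $F$ to a set of diameter at most $b\sigma$. Its preimage in a slice has $D$-dimensional volume at most $(2b\sigma/\lambda_0)^D$. The projection of the ball onto $E^\perp$ has volume at most 1, and the density of $(\mathbf g,\mathbf x)$ is at most 1. Summing over the balls gives probability at most $e^{-D\Lambda+o(b\Lambda)}$, which is (6).

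*d) Small sets.* Condition on positions that lie in the core and are separated as in condition 2. The covariance of $(f(x_q))_{q\in S}$ dominates $b^{-1}\mathbf V\mathbf V^\dagger$, where $\mathbf V$ is the square Vandermonde matrix of the $z(x_q)$. Its determinant is thus at least $b^{-O(K^2)}$, and the Gaussian density is at most $e^{o(\Lambda)}$. On $\mathcal E_j$, each symbol confines its value to a square of side $\sigma/\Lambda$. This gives (7). ∎

## Appendix C: Proof of Lemma IV.3

Let $\gamma_0$ be the law of an entry of $\mathbf W$, and put

$$\gamma=\Big(1-\frac1\Lambda\Big)\gamma_0+\frac1{\Lambda|\Sigma|},\qquad\Xi=-\mathbb E\log\gamma(W_1).$$

By (9), $\gamma(v)=e^{-(2+o(1))\Lambda}$ uniformly in $v$, so $\Xi=(2+o(1))\Lambda$. Since $H(\mathbf W)\le mk\,\Xi$, both conclusions follow from

$$H(\mathbf W\mid\mathbf T)\ge mk\,\Xi-o(mk).\tag{21}$$

*a) Chain rule.* Let $B_j$ be the ordered list of the places of $\mathbf U_j$ in $\mathbf W$. Let $\pi$ be an independent uniform permutation of $[m]$. Since $\mathbf B$ is independent of $(\mathbf T,\mathbf U)$,

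$$H(\mathbf W\mid\mathbf T)=\sum_jH(\mathbf U_j\mid T_j)+\sum_{i=1}^mI\big(B_{\pi(i)};\mathbf W,\mathbf T\mid\pi,B_{\pi(1)},\dots,B_{\pi(i-1)}\big).\tag{22}$$

Let $B'$ be a fresh uniform list of $k$ distinct places outside $B_{\pi(1)},\dots,B_{\pi(i-1)}$. The $i$th information term is the relative entropy between the true joint law and the law with $B'$ in place of $B_{\pi(i)}$. By data processing, it is at least

$$\mathrm{KL}\big(\mathrm{law}(\pi(i),T_{\pi(i)},\mathbf U_{\pi(i)})\,\big\|\,\mathrm{law}(\pi(i),T_{\pi(i)},\mathbf W_{B'})\big).$$

We show below that, whenever $m'=m-i+1\ge m/\Lambda^2$,

$$\mathbb P(\mathbf W_{B'}=v\mid\pi(i)=j,\ T_j)\le e^{o(k)}\prod_{q=1}^k\gamma(v_q).\tag{23}$$

For these $i$, the information term is then at least

$$k\,\Xi-\frac1m\sum_jH(\mathbf U_j\mid T_j)-o(k).$$

The remaining terms number at most $m/\Lambda^2$ and are nonnegative. Omitting them loses only $O(mk/\Lambda)$ from this bound. Substitution in (22) gives (21).

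*b) Proof of (23).* The vector $\mathbf W_{B'}$ consists of $k$ draws without replacement from the entries of $m'$ blocks. Define the *pattern* of the draws as follows. Let $C_0\subset[k]$ be the set of draws in block $j$, and partition the other draws into classes $C_1,\dots,C_h$ according to their block.

Given the earlier draws, a draw falls in a prescribed block with probability at most $1/(m'-1)=e^{-(\theta+o(1))\Lambda}$. So a pattern has probability at most

$$(m'-1)^{-|C_0|}\prod_{a=1}^h(m'-1)^{-(|C_a|-1)}.\tag{24}$$

Given the pattern, $\pi(i)=j$ and $T_j$, the other blocks hit form a uniform sequence of distinct elements of $[m]\setminus\{j\}$. Each sequence has probability at most $(m-k)^{-h}\le2m^{-h}$. Within each block, the indices drawn are uniform. By independence of the blocks, the conditional probability of $v$ is at most $2\prod_q\gamma(v_q)$ times the following factors:

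- $(1-1/\Lambda)^{-1}$ for each class $C_a$ of size one, $a\ge1$, by the definition of $\gamma$;
- $e^{o(\Lambda)}$ for each such class of size between 2 and $K$, by (9);
- $e^{(\theta_1+o(1))\Lambda|C|}$ for each larger class $C$, and for $C=C_0$, by (8).

Fix $K\ge2$ with $\theta(1-1/K)>\theta_1$, and multiply by (24). Every draw in $C_0$ or in a class of size at least two then contributes a factor at most $e^{-c\Lambda}$, for a fixed $c>0$. There are at most $(k(k+1))^t$ patterns with $t$ such draws. Since $k=O(\Lambda^3)$,

$$\sum_{t\ge0}\big(k(k+1)e^{-c\Lambda}\big)^t\le2.$$

Finally $4(1-1/\Lambda)^{-k}=e^{o(k)}$, which proves (23). ∎

## Appendix D: Proof of Lemma IV.4

We may assume $\varphi\ne0$. Let $\rho=n/(2\pi)$ and $z(t)=\rho e^{\mathrm it/\rho}$. Then $|\varphi(t)|$ is a constant times $\prod_i|z(t)-z_i|$, with fewer than $n$ factors. Reflecting zeros in the circle changes only the constant, so we may assume $|z_i|\le\rho$.

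Put $\Psi(z)=\rho^{-1}\sum_iz/(z-z_i)$. This function is analytic with nonnegative real part for $|z|>\rho$, and $\Psi(\infty)\le2\pi$. Hence $|\Psi|^{1/2}\le\sqrt2\,\mathrm{Re}\,\Psi^{1/2}$. Since $|(\log|\varphi|)'|\le|\Psi(z(t))|$, the mean value property and Fatou's lemma give

$$\int_{\mathbb T}\big|(\log|\varphi|)'\big|^{1/2}dt\le4n.\tag{25}$$

Call a zero *near* a cell $Q$ if it is within distance 1 of the arc $z(Q)$. On $Q$, write

$$\log|\varphi|=\sum_{\text{near}}\log|z-z_i|+u_Q.$$

The first two derivatives of $\log|z(t)-z_i|$ are bounded by $|z(t)-z_i|^{-1}$ and $|z(t)-z_i|^{-2}$. Each zero is near $O(1)$ cells, and $|z(t)-z_i|^{-1/2}$ has bounded integral over those cells. Each zero also contributes $O(1)$ to $\sum_Q\sup_Q|u_Q''|$. Together with (25), this shows that the average over the cells of

$$\#\{\text{zeros near }Q\}+\int_Q|u_Q'|^{1/2}dt+\sup_Q|u_Q''|$$

is bounded in terms of $\ell$.

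By Markov's inequality, this quantity is at most some $K_0=K_0(\ell,\varepsilon)\ge1$ on all but a fraction $\varepsilon$ of the cells. On such a cell $u_Q'$ is bounded at some point, and hence everywhere. So $u_Q$ has bounded oscillation. The product of the near factors is at most $(2\ell+1)^{K_0}$.

Thus $|\varphi(t)|<\lambda\sup_Q|\varphi|$ forces this product to be below $K_1\lambda$, where $K_1=K_1(\ell,\varepsilon)$. If $K_1\lambda<1$, then $z(t)$ lies within $(K_1\lambda)^{1/K_0}$ of one of at most $K_0$ zeros. This gives (10). The case $K_1\lambda\ge1$ is covered by enlarging $K$. ∎
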